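# Which Classifier Chains Can Be Learned Without Communication?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a classifier chain, $M$ distributed classifiers each hold $K$ private classification functions, and a fixed fusion rule combines their outputs. The classifiers are told only whether the combined answer was correct. When some chain is perfect, a central learner needs $O(M\ln K)$ mistakes. We ask for which fusion rules classifiers that exchange no messages can match this logarithmic dependence on $K$, and we answer the question for every Boolean rule. If the rule is a cascade, i.e. a decision list, a deterministic local algorithm makes $O(L+\ln K)$ mistakes on every data sequence, where $L$ is the number of mistakes of the best chain. Every other rule forces $\Omega(K)$ mistakes, even with a perfect chain, shared randomness and revealed labels. No rule has an intermediate rate. We also show that parity forces $\Omega(K^{M-2\sqrt M})$ mistakes, while $O(K^{M-1}\ln K)$ suffice for every rule. Hence, in the worst case, enumerating the chains has an asymptotically optimal exponent. If the labels are revealed, $O(K\ln K)$ periods of i.i.d. data suffice to reach any fixed error rate.**

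## I. Introduction

Stream mining systems often split a detection task into concepts, assign each concept to a separate classifier, and fuse the results. The classifiers may belong to different owners, who will neither disclose their classification functions nor coordinate at runtime. Xu, Tekin and van der Schaar [1] studied how such a chain can be configured from the overall reward alone. They treat classification functions as the arms of a bandit. Their regret scales with the number $K^M$ of chains in general, and linearly in $K$ under a monotonicity assumption.

A classification function, however, offers more than an arm does. Its owner can run it on an instance and compare its answer with those of the other functions. A single classifier that does so reduces the price of learning from order $K$ to order $\ln K$. In a chain the benefit is unclear. After a mistake, a classifier does not know whether it was at fault, what the others said, or what the true label was.

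In this paper, we determine when the exponential saving survives. The answer depends only on the fusion rule.

First, the saving survives for *cascades*, in which the first classifier to fire decides the label. Second, it is lost for every other rule, including the majority of three, which is both monotone and linearly separable. Third, the loss can be almost total: for parity the number of mistakes is $K^{(1-o(1))M}$, where the $o(1)$ term vanishes as $M$ grows. Otherwise, asymptotic notation refers to fixed $M$ and growing $K$.

## II. Related Works

The monotone model of [1] is closely related to the factored bandits of Zimmert and Seldin [2], whose algorithm needs no knowledge of the reward gaps. Both approaches must try every function, so their bounds are at least linear in $K$.

Logarithmic bounds are classical for a central learner. The halving and Winnow algorithms appear in [3], decision lists [4] are learned attribute-efficiently in [5], and Boolean compositions of classes are treated in [6]. These learners see the values of all functions before predicting. In the distributed models of [7][8], the examples are split among communicating parties. In recent work on information aggregation [9]–[11], the features or hypothesis classes are split, but the parties exchange predictions about the current instance. We are not aware of an earlier classification of fusion rules for learners that exchange nothing. Table I compares the settings.

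| | [1][2] | [3][5][6] | [9]–[11] | This paper |
|---|---|---|---|---|
| Functions held separately | Yes | No | Yes | Yes |
| No runtime messages | Yes | – | No | Yes |
| Learners are denied the label | Yes | No | No | Yes |
| Uses the values of the functions | No | Yes | Yes | Yes |

TABLE I. COMPARISON WITH EXISTING SETTINGS

We borrow several tools. Our local update is a variant of Winnow, close to the deterministic apple tasting algorithm of Chase and Mehalel [12]. The new step is to show that such updates compose along a cascade although no classifier learns its own error. Lemma 1 is essentially the characterization of decision lists as renamable double Horn functions, due to Eiter, Ibaraki and Makino [13]. We use it in a way suggested by the link between linear programming and symmetric polymorphisms [14].

Reductions from set disjointness are common in distributed learning [8], and we use the multi-party bound of [15]. Norm inequalities were used in [16] to limit agreement from correlated randomness. Our parity bound adapts that idea to correlations that the learners themselves control through feedback.

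## III. System Model

### A. Classifiers and votes

We follow [1] with binary concepts and labels, and make three changes. A classifier may run several of its own functions on an instance, the data may be arbitrary, and the reward has no cost term. We count function calls separately.

A known, nonconstant fusion rule $\sigma:\{0,1\}^M\to\{0,1\}$ maps concepts to labels. Classifier $m$ holds $K\ge2$ private functions. In period $t$ an instance with label $z(t)$ arrives, and these functions produce the *votes* $\mathbf x_m(t)=(x_{m,1}(t),\dots,x_{m,K}(t))\in\{0,1\}^K$.

We identify the data with the votes and labels. Any such sequence can be realized with the period number as the instance, so the raw instance need not carry further information. An *i.i.d. source* draws the votes and the label from one joint distribution, independently across periods.

### B. Silent algorithms

Each period proceeds as follows.

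- Classifier $m$ observes $\mathbf x_m(t)$ and outputs $\tilde y_m(t)\in\{0,1\}$.
- The system predicts $\tilde z(t)=\sigma(\tilde{\mathbf y}(t))$.
- Every classifier observes $r(t)=\mathbf 1(\tilde z(t)=z(t))$ and nothing else.

We call an algorithm for this protocol *silent*. It may use shared randomness and unlimited memory and computation.

### C. The mistakes of learning

A chain $\mathbf a\in[K]^M$ predicts $\sigma(x_{1,a_1}(t),\dots,x_{M,a_M}(t))$. It is *perfect* if it never errs. Let $L(n)$ be the number of mistakes of the best chain in the first $n$ periods, and let $N(n)$ be that of the algorithm. Define

$$N^*(\sigma,K)=\inf_{\text{silent algorithms}}\ \ \sup_{n,\ \text{data with }L(n)=0}\ \mathbb E N(n).$$

Central halving makes at most $M\log_2K$ mistakes when $L(n)=0$. Also, $N^*(\sigma,K)\ge\frac12\lfloor\log_2K\rfloor$. To see this, choose a classifier on which $\sigma$ depends, and fix all other votes so that it decides the label. Let its functions realize every labeling of $\lfloor\log_2K\rfloor$ instances, and draw the labels uniformly.

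### D. Cascades

**Definition 1.** *The rule $\sigma$ is a cascade with $D$ stages if the following holds after possibly exchanging the two values of some concepts. There are disjoint sets $S_1,\dots,S_D\subseteq[M]$ and labels $\ell_1,\dots,\ell_{D+1}$ such that $\sigma(\mathbf y)=\ell_j$, where $j$ is the first stage containing some $m$ with $y_m=1$, and $j=D+1$ if there is none.*

These are the decision lists over single concepts. AND and OR are cascades with one stage.

## IV. Learning Algorithms

In this section, we give an algorithm with logarithmically many mistakes for cascades. We then give two baseline algorithms for general rules.

### A. Cascade learning algorithm

A classifier in stage $j$ uses the parameter

$$\delta_j=(12M)^{1-2^{D-j+1}}.$$

It keeps one weight for each of its functions, initially $1$. Classifiers in no stage are ignored. Each period has two phases.

(1) *Voting phase*: Classifier $m\in S_j$ computes the fraction $p_m$ of its total weight that is carried by functions voting $1$. It outputs $1$ if and only if $p_m\ge3\delta_j/2$.

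(2) *Update phase*: If $r(t)=1$, nothing changes. If $r(t)=0$, the classifier changes the weights of the functions that voted $1$.

- If it output $1$, it halves these weights.
- If it output $0$, it multiplies them by $e^{\delta_j}$.

In the *sampled version*, $p_m$ is replaced by the average vote of $\lceil2\delta_j^{-2}\ln(2Mt^2)\rceil$ functions, drawn independently in proportion to their weights.

**Theorem 1.** *Let $\sigma$ be a cascade with $D$ stages. For every data sequence and every $n$, the cascade learning algorithm satisfies*

$$N(n)\le(12M)^{2^{D+1}-2}\,\big(L(n)+\ln K\big).\tag{1}$$

*The sampled version satisfies the same bound in expectation, with $L(n)+1$ in place of $L(n)$.*

*Proof:* See Appendix A. ■

After a mistake, every classifier behaves as if it were at fault. The separated rates $\delta_j$ ensure that the justified updates outweigh the others. The sampled version calls $O(\ln t)$ functions in period $t$, and calls all $K$ only after a mistake.

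For AND and OR the factor in (1) is $144M^2$. It is polynomial in $M$ for any fixed number of stages, but doubly exponential in $D$. It becomes singly exponential if the cascade is wired as a pipeline, which gives the classifiers slightly more information.

**Proposition 1.** *Suppose that each instance visits the classifiers of a cascade in order and stops at the first output $1$, and that each classifier knows whether the instance reached it. Then a deterministic algorithm with no further messages achieves*

$$N(n)\le2^{M+1}L(n)+M^24^M\ln K.$$

*Proof:* See Appendix A. ■

### B. Algorithms for general fusion rules

For any rule, one classifier can use halving while the others enumerate their functions. If labels are revealed, the classifiers can also send messages through $\sigma$ itself.

**Proposition 2.** *Let $\sigma$ be arbitrary.*

*(a) $N^*(\sigma,K)\le K^{M-1}(1+\log_2K)$.*

*(b) Suppose that $z(t)$ is revealed after each period. For every integer $s\ge1$ there is an algorithm that, on every i.i.d. source with a perfect chain, satisfies*

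$$\mathbb EN(n)\le(MK+1)s+n(1+M\ln K)/s.$$

*Proof:* See Appendix B. ■

By part (b), with labels the average error rate falls below $\epsilon$ within $O(M^2K\ln K/\epsilon^2)$ periods.

## V. Lower Bounds

### A. Rules that are not cascades

The next bound holds in a more generous model. Under *$q$-extended feedback*, all classifiers learn $z(t)$ and $\tilde{\mathbf y}(t)$ at the end of each period, and may then broadcast $q$ further bits in total.

**Theorem 2.** *Suppose that $\sigma$ is not a cascade. There is $c>0$, depending only on $M$, with the following property. For every algorithm with $q$-extended feedback and every $n\le cK/(1+q)$, some i.i.d. source with a perfect chain has*

$$\mathbb EN(n)\ge\tfrac12\,4^{-M}n.$$

*Proof:* See Appendix C. ■

Theorems 1 and 2 give the classification.

**Corollary 1.** *If $\sigma$ is a cascade, then $N^*(\sigma,K)=\Theta(\ln K)$. Otherwise $N^*(\sigma,K)=\Omega(K)$.*

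The majority of three illustrates the obstacle. Suppose that in each period two classifiers see evenly split votes and their true concepts disagree. The third sees unanimous votes and decides the label. The first two must then output opposite values. Since any two classifiers may be in this position, no fixed way of breaking ties works. They must find out which of their functions belong together, and this is as hard as set disjointness.

By Proposition 2(b), the number of periods in Theorem 2 is tight for $q=0$ up to a factor $O(\ln K)$. The same reduction shows that a factor in front of $L(n)$ is unavoidable even for cascades. Let $\mathrm{Fib}_1=\mathrm{Fib}_2=1,\ \mathrm{Fib}_3=2,\dots$ be the Fibonacci numbers.

**Proposition 3.** *Let $M\ge2$. Put $A^*=M$ if $\sigma$ is the AND or OR of all concepts. Put $A^*=\mathrm{Fib}_M$ if $\sigma$ has $M$ singleton stages and alternating labels $\ell_1,\dots,\ell_{M+1}$. For each $0\le A<A^*$ there is $c=c(M,A)>0$ such that, for every algorithm with $0$-extended feedback and every $n\le cK$, some i.i.d. source has*

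$$\mathbb EN(n)\ge A\,\mathbb EL(n)+cn.$$

*Proof:* See Appendix C. ■

Hence the central regret bound $O(\sqrt{n\ln K})$ is unattainable even for the AND of two concepts. Moreover, the factor of $L(n)$ in Proposition 1 must be exponential in $M$.

### B. Parity

A bound that only counts transmitted bits cannot rule out a small error rate after $O(K\ln K)$ periods, because that many bits suffice. For parity, however, the unknown label masks whatever the classifiers try to send through the reward.

**Theorem 3.** *Let $\sigma$ be the parity of all $M$ concepts. Let $3\le w\le M$ be an integer, and let*

$$0<\kappa<(1-1/w)(M-w+1).\tag{2}$$

*There is $c=c(M,w,\kappa)>0$ such that, for every silent algorithm and every $n\le cK^\kappa$, some i.i.d. source with a perfect chain has $\mathbb EN(n)\ge n/8$. In particular, for $M\ge5$,*

$$\Omega\big(K^{M-2\sqrt M}\big)\le N^*(\sigma,K)\le K^{M-1}(1+\log_2K).$$

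*Proof:* See Appendix D. ■

With $w=3$, the lower bound is superlinear already for $M=4$. For a single learner, the label and the correctness bit are equivalent. For a chain they are far from equivalent: withholding the label raises the learning time from $O(K\ln K)$ to $\Omega(K^{M-2\sqrt M})$. Table II summarizes the bounds.

| Fusion rule | Lower bound | Upper bound |
|---|---|---|
| Cascade | $\Omega(\ln K)$ | $O(\ln K)$ |
| Any other rule | $\Omega(K)$ | $O(K^{M-1}\ln K)$ |
| Parity, $M\ge5$ | $\Omega(K^{M-2\sqrt M})$ | $O(K^{M-1}\ln K)$ |

TABLE II. MISTAKES OF SILENT LEARNING WITH A PERFECT CHAIN

## VI. Conclusion

In this paper, we showed that classifiers which exchange no messages can learn with logarithmically many mistakes exactly when their fusion rule is a cascade. All other rules cost at least linearly many mistakes, and parity costs nearly as many as enumeration. The way a task is decomposed therefore decides how large a library of functions each classifier can afford. We have not determined the best dependence on $D$ in Theorem 1, or the exact exponent of $K$ for individual non-cascade rules with $M\ge3$.

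## Appendix A
## Proofs of Theorem 1 and Proposition 1

Throughout, fix $n$ and a best chain, and let $u_m$ denote the vote of its $m$-th function in the period under discussion. Write $N=N(n)$ and assume $N>0$.

*Proof of Theorem 1:* A decision of $m\in S_j$ is *faulty* if it outputs $1$ with $p_m<\delta_j$, or outputs $0$ with $p_m>2\delta_j$. Here $p_m$ is the exact weighted fraction. A period is *irregular* if the best chain errs or some decision is faulty.

Let $E_j$ count the mistake periods that are irregular or have $\max(\tilde y_m,u_m)=1$ for some $m\in S_1\cup\dots\cup S_j$. Thus $E_0$ counts the irregular mistakes. We have $E_D=N$, since a regular period with all $\tilde y_m=u_m=0$ is not a mistake.

Fix $m\in S_j$ and write $\delta=\delta_j$. Among the mistake periods, let

- $F_m$ count those with $\tilde y_m=1$;
- $U_m$ count those with $\tilde y_m=0$ and $u_m=1$;
- $V_m$ count those with $\tilde y_m=u_m=1$.

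Then

$$V_m\le E_{j-1},\qquad E_j\le E_{j-1}+\sum_{m\in S_j}(F_m+U_m).\tag{3}$$

For the first inequality, consider a period counted by $V_m$ but not by $E_{j-1}$. The algorithm and the best chain both predict $\ell_j$, and the best chain is correct. This contradicts the period being a mistake. The second inequality follows from the definitions.

The final weight of the best chain's function is $e^{\delta U_m}2^{-V_m}$. We compare it with the total weight of classifier $m$, which starts at $K$. In a mistake period, the total is multiplied by

- $1-p_m/2\le e^{-\delta/2}$ after a non-faulty output $1$;
- $1+(e^\delta-1)p_m\le e^{4\delta^2}$ after a non-faulty output $0$;
- at most $1$ after a faulty output $1$, and at most $e^\delta$ after a faulty output $0$.

Therefore

$$\delta U_m-V_m\ln2\le\ln K-\delta F_m/2+4\delta^2N+\delta E_0,$$

which gives

$$F_m+U_m\le\frac{2(V_m+\ln K)}{\delta}+8\delta N+2E_0.\tag{4}$$

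Put $\epsilon_j=(E_j+\ln K)/N$. By (3), (4) and $\delta_j\le1/2$,

$$\epsilon_j\le\Big(1+2M+\frac{2M}{\delta_j}\Big)\epsilon_{j-1}+8M\delta_j\le\frac{4M\epsilon_{j-1}}{\delta_j}+8M\delta_j.$$

So $\epsilon_{j-1}\le\delta_j^2$ implies $\epsilon_j\le12M\delta_j$. The parameters satisfy $12M\delta_j=\delta_{j+1}^2$ for $j<D$, and $12M\delta_D=1$. If $\epsilon_0\le\delta_1^2$, induction would give $\epsilon_D\le1$. But $\epsilon_D=1+(\ln K)/N>1$. Hence

$$N\le\delta_1^{-2}(E_0+\ln K).$$

The exact version makes no faulty decisions, so $E_0\le L(n)$ and (1) follows. In the sampled version, Hoeffding's inequality bounds the probability that a given decision in period $t$ is faulty by $1/(2Mt^2)$. Summing over $m$ and $t$ gives $\mathbb EE_0\le L(n)+1$. ■

*Proof of Proposition 1:* Number the classifiers in pipeline order, discarding those in no stage. Let $\theta_m=2^{m-1-M}$ and $\eta=2^{2-M}/M$. Weights start at $1$, and classifier $m$ outputs $1$ if and only if $p_m\ge\theta_m$. After a mistake, each classifier that was reached multiplies the weights of its functions voting $1$ by $e^{\eta s_m}$, where $s_m=1-2\tilde y_m$.

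By Hoeffding's lemma, each update raises the logarithm of the total weight by at most $\eta s_mp_m+\eta^2/8$. Comparing with the weights of the best chain and summing over $m$,

$$\sum_{\text{mistakes}}\ \sum_{m\text{ reached}}s_m(u_m-p_m)\le\frac{M\ln K}{\eta}+\frac{M\eta N}{8}.$$

In a mistake period, let $i$ be the classifier at which the instance stops. If there is none, put $i=M+1$ and $u_i=p_i=\theta_i=1$. The inner sum equals

$$\Big(\sum_{m<i}u_m-u_i\Big)+\Big(p_i-\sum_{m<i}p_m\Big).$$

The second bracket is at least $\theta_i-\sum_{m<i}\theta_m=2^{-M}$. The first is nonnegative unless the best chain also stops at $i$. In that case it equals $-1$, and the best chain errs. Thus

$$2^{-M}N-L(n)\le M^22^{M-2}\ln K+2^{-M-1}N,$$

and the claim follows. ■

## Appendix B
## Proof of Proposition 2

(a) Divide time into blocks, each ending at its $(\lfloor\log_2K\rfloor+1)$-th mistake. All classifiers can track the blocks from the rewards. Classifiers $1,\dots,M-1$ run through their $K^{M-1}$ joint choices, one per block. Classifier $M$ starts each block with all its functions. It outputs their majority vote, and after a mistake it deletes those that agreed with its output.

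Consider the block in which the first $M-1$ choices belong to a perfect chain. A mistake there implies that $\tilde y_M$ differs from the vote of that chain's last function, so this function is never deleted. Each mistake deletes at least half of the remaining functions. Hence there are at most $\lfloor\log_2K\rfloor$ mistakes in this block, and it never ends.

(b) The pair $(z(t),r(t))$ reveals $\sigma(\tilde{\mathbf y}(t))$. A classifier on which $\sigma$ depends can therefore broadcast one bit per period, while the others output fixed values that make it decisive.

The classifiers record the first $s$ periods, and broadcast the relevant votes in at most $MKs$ further periods. They then adopt the lexicographically first chain consistent with the $s$ examples. Its error probability exceeds $\epsilon$ with probability at most $\min(1,K^Me^{-\epsilon s})$. Integrating over $\epsilon$ bounds its expected error by $(1+M\ln K)/s$. ■

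## Appendix C
## Proofs of Theorem 2 and Proposition 3

**Lemma 1** (cf. [13])**.** *Suppose that there are maps $h_m:\{0,\frac12,1\}\to\{0,1\}$ such that, with $\mathbf h$ acting coordinatewise,*

$$\sigma\big(\mathbf h((\mathbf y+\mathbf y')/2)\big)=\sigma(\mathbf y)\quad\text{whenever }\sigma(\mathbf y)=\sigma(\mathbf y').\tag{5}$$

*Then $\sigma$ is a cascade.*

*Proof:* If $\sigma$ does not depend on coordinate $m$, we may assume that $h_m$ fixes $0$ and $1$. Let $\mathbf g$ be the restriction of $\mathbf h$ to $\{0,1\}^M$. Taking $\mathbf y=\mathbf y'$ gives $\sigma\circ\mathbf g=\sigma$. So no $g_m$ is constant, and each is the identity or the negation. Replacing $\mathbf h$ by $\mathbf g\circ\mathbf h$ preserves (5) and makes every $h_m$ fix $0$ and $1$.

Now rename the values of each concept so that $h_m(\frac12)=1$. Then $\mathbf h((\mathbf y+\mathbf y')/2)=\mathbf y\vee\mathbf y'$. Hence both level sets of $\sigma$ are closed under coordinatewise OR.

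If $\sigma$ is not constant, let $\mathbf u$ be the OR of all $\mathbf y$ with $\sigma(\mathbf y)\ne\sigma(1,\dots,1)$. By closure, $\sigma(\mathbf u)\ne\sigma(1,\dots,1)$, so $u_m=0$ for some $m$. Thus $\sigma$ is constant on $\{y_m=1\}$, and we take $\{m\}$ as the first stage. The restriction of $\sigma$ to $\{y_m=0\}$ again has level sets closed under OR. We repeat until the restriction is constant. ■

We use the following result of [15]. Suppose that $M\ge2$ players hold sets $A_1,\dots,A_M\subseteq[K]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. Any randomized blackboard protocol that distinguishes these cases with error at most $1/3$ uses at least $c_MK$ bits, for some $c_M>0$. The bound also holds with public coins, which save only $O(\log(MK))$ bits [17].

A *scenario* is a pair $(z,\nu)$, where $z$ is a label and $\nu$ is a distribution on $\{0,1\}^M$. Write $p_m=\nu(y_m=1)$. For a random scenario with finitely many values, draw $\mathbf y\sim\nu$ and define

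$$\lambda=P(\sigma(\mathbf y)\ne z),\qquad v=\min_{h_1,\dots,h_M:[0,1]\to\{0,1\}}P\big(\sigma(h_1(p_1),\dots,h_M(p_M))\ne z\big).$$

**Lemma 2.** *There is $c'_M>0$ with the following property. For every random scenario, every $\epsilon\in(0,1)$, every algorithm with $q$-extended feedback and every $1\le n\le c'_M\epsilon^2K/(1+q)$, some i.i.d. source has a chain with error probability $\lambda$ and has $\mathbb EN(n)>(v-\epsilon)n$.*

*Proof:* Suppose that the algorithm has $\mathbb EN(n)\le(v-\epsilon)n$ on every i.i.d. source with such a chain. We build a protocol for disjointness.

In each period, the players publicly draw a fresh scenario $(z,\nu)$ and independent vectors $\mathbf y^1,\dots,\mathbf y^K\sim\nu$. Player $m$ sets $x_{m,k}=y_m^k$ for $k\in A_m$. For $k\notin A_m$, it draws $x_{m,k}$ independently from Bernoulli$(p_m)$. It feeds these votes to classifier $m$ and writes the output on the blackboard. The players then simulate the feedback with label $z$. Simulating $n$ periods costs at most $n(M+q)$ bits.

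If the sets share an element $k$, the data form an i.i.d. source on which the chain $(k,\dots,k)$ has error probability $\lambda$. The expected fraction of mistakes is then at most $v-\epsilon$.

Suppose that the sets are disjoint. Given the scenario, all votes are independent, and those of classifier $m$ have mean $p_m$. We may therefore represent them as $x_{m,k}=\mathbf 1(\xi_{m,k}<p_m)$, with independent uniform $\xi_{m,k}\in[0,1]$ that are also independent of the scenario. Condition on the earlier periods, the algorithm's random bits and the $\xi_{m,k}$. The current scenario keeps its distribution, and each output $\tilde y_m$ is a function of $p_m$ alone. So every period is a mistake with probability at least $v$.

The players average the fraction of mistakes over $\lceil3/\epsilon^2\rceil$ independent simulations and compare it with $v-\epsilon/2$. By Hoeffding's inequality, this decides disjointness with error below $1/3$. Hence $4n(M+q)/\epsilon^2\ge c_MK$, which is false when $c'_M$ is small enough. ■

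*Proof of Theorem 2:* Draw $(\mathbf y,\mathbf y')$ uniformly from the at most $4^M$ ordered pairs with $\sigma(\mathbf y)=\sigma(\mathbf y')$. Let $z$ be their common label, and let $\nu$ choose $\mathbf y$ or $\mathbf y'$ by a fair coin. Then $\lambda=0$, and the vector of marginals is $(\mathbf y+\mathbf y')/2$. Since $\sigma$ is not a cascade, Lemma 1 gives $v\ge4^{-M}$. Apply Lemma 2 with $\epsilon=4^{-M}/2$. ■

*Proof of Proposition 3:* We construct two equally likely scenarios $(0,\nu_0)$ and $(1,\nu_1)$ with the same marginals, so that $v=1/2$, and with $\lambda\le1/(2A^*)$. Lemma 2 with $\epsilon=(1-A/A^*)/4$ then gives a source with $\mathbb EL(n)\le\lambda n$ and

$$\mathbb EN(n)-A\,\mathbb EL(n)\ge\epsilon n.$$

For OR, let $\nu_1$ be uniform on the unit vectors. Let $\nu_0$ give probability $1/M$ to the all-one vector and the rest to the zero vector. All marginals are $1/M$, and $\lambda=1/(2M)$. AND follows by symmetry.

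For the alternating cascade, put $p_1=1/\mathrm{Fib}_M$ and $p_m=\mathrm{Fib}_{m-1}/\mathrm{Fib}_M$ for $2\le m\le M+1$. Then $p_{M+1}=1$, and induction gives

$$p_m=\sum_{j<m,\ m-j\text{ odd}}p_j\qquad(2\le m\le M+1).\tag{6}$$

Given $z$, call an index $m\le M$ *good* if $\ell_m=z$, and *bad* otherwise. Define $\nu_z$ as follows.

- The events $\{y_m=1\}$ for good $m$ are disjoint and have probabilities $p_m$. By (6), their total is $1$ if $M$ is good, and $p_M\le1$ otherwise.
- A bad coordinate $m\ge2$ equals $1$ exactly when an earlier good coordinate does. By (6), its marginal is $p_m$.
- If coordinate $1$ is bad, it equals $1$ independently with probability $p_1$.

The zero vector occurs only if $M$ is bad, and then $\ell_{M+1}=z$. So $\sigma(\mathbf y)\ne z$ only if coordinate $1$ is bad and equals $1$. It is bad for just one of the two labels, so $\lambda\le p_1/2$. ■

## Appendix D
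## Proof of Theorem 3

We write bits as $\pm1$, so that $\sigma(\mathbf y)=\prod_my_m$. Put $j=M-w+1$, $\alpha=\kappa/j$ and $\alpha_0=1-1/w$. By (2), $0<\alpha<\alpha_0$. The following lemma limits the correlation that one reward can create among the classifiers.

**Lemma 3.** *There are $\gamma_0\in(0,\frac12]$ and $C>0$, depending only on $M,w,\alpha$, with the following property. Let $(e_m,g_m)$, $m\in[M]$, be independent pairs with $e_m\in\{\pm1\}$ and $g_m\ge0$ bounded. Put*

$$\beta_m=\mathbb Ee_m,\qquad b=\prod_m\beta_m,\qquad\Gamma=\sum_{|J|=j}\ \prod_{m\in J}\beta_m^2.$$

*If $\Gamma\le\gamma_0^2$, then for each $\rho\in\{\pm1\}$,*

$$\mathbb E\Big[\Big(1+\rho\prod_me_m\Big)\prod_mg_m^\alpha\Big]\le(1+\rho b)\,e^{C\Gamma}\prod_m(\mathbb Eg_m)^\alpha.\tag{7}$$

*Proof:* By Jensen's inequality, replacing $g_m$ by $\mathbb E[g_m\mid e_m]$ does not decrease the left side. So we assume that $g_m$ is a function of $e_m$. Both sides vanish if some $\mathbb Eg_m=0$, so we also normalize to $\mathbb Eg_m=1$.

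Denote the left side by $X$. Put $\gamma=\sqrt\Gamma$ and $d=\max_m\big(\mathbb E(\sqrt{g_m}-1)^2\big)^{1/2}\le\sqrt2$. Note that $|b|\le\gamma\le\frac12$.

For $u\ge0$ and $\theta\in(0,1)$, we use the known refinement

$$u^\theta\le1+\theta(u-1)-c_\theta(\sqrt u-1)^2,\qquad c_\theta=\min(\theta,1-\theta).$$

This is the weighted arithmetic–geometric mean inequality, applied to $1$ and $\sqrt u$ if $\theta\le\frac12$, and to $\sqrt u$ and $u$ otherwise. Taking expectations gives

$$\prod_m\mathbb Eg_m^\theta\le1-c_\theta d^2.\tag{8}$$

*Small $d$.* Let $B_m=\mathbb E[e_mg_m^\alpha]$, so that $X=\prod_m\mathbb Eg_m^\alpha+\rho\prod_mB_m$. By the Cauchy–Schwarz inequality,

$$|B_m-\beta_m|\le\mathbb E|g_m^\alpha-1|\le\mathbb E|g_m-1|\le2d.$$

Expand $\prod_mB_m-b$ in the differences $B_m-\beta_m$. A term with between $1$ and $w-1$ differences retains at least $j$ factors $\beta_m$, whose product has absolute value at most $\gamma$. Every other term has at least $w\ge3$ differences. With (8), this gives a constant $C_1=C_1(M)\ge1$ such that

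$$X\le1+\rho b-c_\alpha d^2+C_1(\gamma d+d^3).$$

If $d\le d_0:=c_\alpha/(2C_1)$, then

$$X\le1+\rho b-c_\alpha d^2/2+C_1\gamma d\le1+\rho b+C_1^2\Gamma/(2c_\alpha).$$

Since $1+\rho b\ge\frac12$, (7) holds with $C=C_1^2/c_\alpha$.

*Large $d$.* Let $d>d_0$, and take $\gamma_0=\eta^M$, with $\eta\in(0,\frac12]$ chosen below. If $j$ indices had $|\beta_m|>\eta$, we would have $\gamma>\eta^j\ge\gamma_0$. So there is a set $I$ of $w$ indices with $|\beta_m|\le\eta$. For $m\in I$, the law of $e_m$ has density between $1-\eta$ and $1+\eta$ with respect to the uniform law.

Young's convolution inequality on the group $\{\pm1\}$ states that, for uniform independent signs, nonnegative $\varphi_m$ and $s\in\{\pm1\}$,

$$\mathbb E_{\rm unif}\Big[\Big(1+s\prod_{m\in I}e_m\Big)\prod_{m\in I}\varphi_m(e_m)\Big]\le\prod_{m\in I}\big(\mathbb E_{\rm unif}\,\varphi_m^{1/\alpha_0}\big)^{\alpha_0}.$$

Condition on the signs outside $I$, pass to the uniform law on $I$, apply this with $\varphi_m=g_m^\alpha$, and pass back. For $m\notin I$, use $\mathbb Eg_m^\alpha\le(\mathbb Eg_m^{\alpha/\alpha_0})^{\alpha_0}$. By (8),

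$$X\le\Big(\frac{1+\eta}{1-\eta}\Big)^w\prod_m\big(\mathbb Eg_m^{\alpha/\alpha_0}\big)^{\alpha_0}\le\Big(\frac{1+\eta}{1-\eta}\Big)^w\big(1-c_{\alpha/\alpha_0}d_0^2\big)^{\alpha_0}.$$

The constant $d_0$ does not depend on $\eta$. For small enough $\eta$, the right side is therefore at most $1-\eta^M\le1+\rho b$. ■

*Proof of Theorem 3:* Draw $\mathbf a$ uniformly from $[K]^M$. Let all votes be independent uniform signs, and let $z(t)=\prod_mx_{m,a_m}(t)$. Each $\mathbf a$ defines an i.i.d. source with a perfect chain. It suffices to bound the mistakes on average over $\mathbf a$, so we may fix the algorithm's random bits.

Put $e_m(t)=\tilde y_m(t)x_{m,a_m}(t)$ and $\rho_t=2r(t)-1$. In the true process, $\rho_t=\prod_me_m(t)$. Let $\mathcal G_t$ be generated by $\mathbf a$ and by the votes and feedback up to period $t$.

Given its own past votes and the past feedback, classifier $m$ uses a decision rule $\psi_{m,t}:\{\pm1\}^K\to\{\pm1\}$. Define

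$$\beta_m(t)=\mathbb E_{\mathbf x\text{ uniform}}\big[\psi_{m,t}(\mathbf x)\,x_{a_m}\big].$$

Form $b_t$ and $\Gamma_t$ from these numbers as in Lemma 3. They are $\mathcal G_{t-1}$-measurable, and $b_t^2\le\Gamma_t$. Let $\tau$ be the first $t$ with $\sum_{s\le t}\Gamma_s>\gamma_0^2$. Then $\{\tau>t\}\in\mathcal G_{t-1}$.

*Step 1: three laws.* In each of the following laws, $\mathbf a$ is uniform and the classifiers run on their votes and on the sequence $\rho$.

- Under $Q$, all votes and all $\rho_t$ are uniform, mutually independent, and independent of $\mathbf a$.
- Under the true law $P$, the period-$t$ votes and feedback have conditional density $1+\rho_t\prod_me_m(t)$ with respect to $Q$, given $\mathcal G_{t-1}$.
- Under $R$, the conditional density is that of $P$ for $t\ge\tau$. For $t<\tau$ it is
$$\Lambda_t=\frac{1+\rho_t\prod_me_m(t)}{1+\rho_tb_t}.$$

For either value of $\rho_t$, the average of $\Lambda_t$ over the current votes is $1$. So $R$ is a probability law, and under $R$ the sign $\rho_t$ is conditionally uniform when $t<\tau$.

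*Step 2: the biases are rarely large together.* We claim that for every $t$ and every $J$ of size $j$,

$$\mathbb E_R\Big[\mathbf 1(\tau\ge t)\prod_{m\in J}\beta_m(t)^2\Big]\le e^CK^{-\kappa}.\tag{9}$$

Work under $Q$, conditioned on $\rho_1,\dots,\rho_{t-1}$, and write $\mathbb E'$ for this expectation. The collections $(a_m,\mathbf x_m(1),\mathbf x_m(2),\dots)$ are independent across $m$, and $\beta_m(t)$ depends only on the $m$-th of them. Moreover, $a_m$ is independent of $\psi_{m,t}$. The coordinate functions are orthonormal, so Bessel's inequality gives $\mathbb E'\beta_m(t)^2\le1/K$.

For $0\le s<t$ and $m\in J$, define the martingale

$$G_m(s)=\mathbb E'\big[\beta_m(t)^2\mid a_m,\mathbf x_m(1),\dots,\mathbf x_m(s)\big].$$

For $m\notin J$, put $G_m(s)=1$. Let

$$\Phi_s=\prod_{i\le s}\big(\Lambda_ie^{-C\Gamma_i}\big)\prod_mG_m(s)^\alpha\quad\text{if }\tau>s,\qquad\Phi_s=0\quad\text{otherwise}.$$

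Given $\mathbf a$ and the votes before period $s$, the pairs $(e_m(s),G_m(s))$ are independent, with means $(\beta_m(s),G_m(s-1))$. The event $\{\tau>s\}$ is already determined, and on it $\Gamma_s\le\gamma_0^2$. Lemma 3 therefore gives $\mathbb E'\Phi_s\le\mathbb E'\Phi_{s-1}$. By independence and Jensen's inequality,

$$\mathbb E'\Phi_{t-1}\le\mathbb E'\Phi_0\le K^{-\alpha j}=K^{-\kappa}.$$

On $\{\tau\ge t\}$ we have $\sum_{i<t}\Gamma_i\le1$. Also, $G_m(t-1)^\alpha=|\beta_m(t)|^{2\alpha}\ge\beta_m(t)^2$ for $m\in J$. Hence

$$\Phi_{t-1}\ge e^{-C}\,\mathbf 1(\tau\ge t)\prod_{i<t}\Lambda_i\prod_{m\in J}\beta_m(t)^2.$$

On this event, $\prod_{i<t}\Lambda_i$ is the density of $R$ with respect to $Q$ on $\mathcal G_{t-1}$. Averaging over $\rho_1,\dots,\rho_{t-1}$ proves (9).

*Step 3: return to the true law.* By Markov's inequality and (9),

$$R(\tau\le n)\le\gamma_0^{-2}\sum_{t\le n}\mathbb E_R[\mathbf 1(\tau\ge t)\Gamma_t]\le\gamma_0^{-2}2^Me^CnK^{-\kappa}.$$

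This is at most $1/8$ when $n\le cK^\kappa$ and $c$ is small enough.

On $\mathcal G_n$, the density of $P$ with respect to $R$ is $Z_n=\prod_{t\le n,\,t<\tau}(1+\rho_tb_t)$. By Step 1, the process

$$Z_n^2\Big/\prod_{t\le n,\,t<\tau}(1+b_t^2)$$

is an $R$-martingale with mean $1$. Its denominator is at most $e^{\gamma_0^2}\le2$, so $\mathbb E_RZ_n^2\le2$. By the Cauchy–Schwarz inequality, $P(\tau\le n)\le\sqrt{2/8}=\frac12$.

Under $P$, the conditional probability of a mistake in period $t$ is $(1-b_t)/2$. This is at least $\frac14$ on $\{\tau>t\}$. Therefore $\mathbb E_PN(n)\ge n/8$.

Finally, let $M\ge5$ and $w=\lceil\sqrt M\rceil$. Both $w$ and $(M+1)/w$ are less than $\sqrt M+1$, so

$$(1-1/w)(M-w+1)=M+2-w-\frac{M+1}{w}>M-2\sqrt M.$$

Thus $\kappa=M-2\sqrt M$ satisfies (2). The upper bound is Proposition 2(a). ■
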